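\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{booktabs}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\!\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{A three-halves law for the attractor in model-based and data-driven design under input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how small an attractor can be certified for a discrete-time linear system with $m$ saturated inputs, a measured state, and a disturbance $w\T w\le\lambda$ acting on every state. The benchmark is an arbitrary causal controller that confines the state to a ball of radius $\gamma\sqrt{\lambda_0}$ at some noise level $\lambda_0$. For $\lambda<\lambda_0/(16m\gamma)$, the matrix inequalities of Seuret and Tarbouriech are shown to certify a radius $4\gamma^{3/2}\sqrt\lambda$, whatever the order of the plant, from a model or from sufficiently exciting noisy data. The exponent $3/2$ is sharp for two separate reasons. On a family of plants of growing order, no saturated linear controller has a better exponent, even if it is dynamic and time-varying. On a family of order three, no invariant ellipsoid has a better exponent, whatever the controller. For a fixed order $n\ge3$ and small noise, homogeneous polynomial Lyapunov functions of even degree $d$ lower the worst-case model-based exponent to exactly $1+1/d$.
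\end{abstract}

\section{Introduction}

Invariant ellipsoids are a standard tool for the rejection of persistent bounded disturbances \cite{Abedor,Nazin}. They lead to linear matrix inequalities (LMIs) with one scalar parameter, and they combine well with the sector conditions used for saturating actuators \cite{Book}. They are also conservative: when time scales are widely separated, the ratio between the ellipsoidal bound and the true peak gain can be arbitrarily large \cite{Abedor,Venkatesh}. This contrasts with undisturbed transients, for which quadratic functions lose at most a factor linear in the dimension \cite{Similarity}. Homogeneous polynomial Lyapunov functions have been proposed to reduce the loss \cite{Abdelraouf}. A second loss comes from the controller, since nonlinear laws can reject bounded disturbances strictly better than linear ones \cite{Stoorvogel}. Near-optimal nonlinear state feedbacks are obtained from controlled invariant sets \cite{Blanchini,Shamma}.

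More recently, the matrix S-lemma and Petersen's lemma have made it possible to write such LMIs directly in terms of noisy data \cite{vanWaarde,Bisoffi}. For saturated plants, Seuret and Tarbouriech \cite{ST} gave model-based and data-driven conditions that deliver a linear gain and two homothetic ellipsoids, which estimate the basin of attraction and the attractor. Related designs for energy-bounded disturbances appear in \cite{Porcari}. These conditions are only sufficient, and we are not aware of a bound on their distance from what an arbitrary controller can achieve.

The purpose of this paper is to determine that distance for the attractor. Let $\gamma$ be the radius achieved by some causal controller per unit of noise amplitude. Below an explicit noise level, the conditions of \cite{ST} certify a radius of order $\gamma^{3/2}$, with an absolute constant (Theorem~\ref{th:model}). The same holds from data, under an excitation condition that cannot be relaxed by more than a constant factor (Theorem~\ref{th:data}). Both results rest on a Gaussian argument that turns any controlled invariant set into a linear gain with a comparable $H_\infty$ norm (Lemma~\ref{lem:key}). We then show how far the exponent can be lowered. Uniformly in the order of the plant, no linear controller lowers it at all (Theorem~\ref{th:linear}). For a fixed order $n\ge3$, homogeneous Lyapunov functions of even degree $d$ lower it to $1+1/d$ and no further (Theorems~\ref{th:polyup} and~\ref{th:polylow}).

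Section~\ref{sec:prob} recalls the conditions of \cite{ST} and defines the benchmark. Section~\ref{sec:model} contains the model-based bounds and Section~\ref{sec:data} the data-driven ones. Section~\ref{sec:num} evaluates them on two examples, and Section~\ref{sec:conclu} lists open questions.

\textbf{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the $\ell_d$ norm $\|\cdot\|_d$. The closed unit ball is $\B$ and the canonical basis vectors are $e_i$. A bounded set $\Omega$ has radius $r(\Omega)=\sup_{x\in\Omega}\|x\|$ and support function $h_\Omega(y)=\sup_{x\in\Omega}y\T x$. The $i$th row of a matrix $M$ is $M_{(i)}$, and $\ast$ replaces a block determined by symmetry. As in \cite{ST}, $\mathcal E(M,\alpha)=\{x:\ x\T Mx\le\alpha^{-1}\}$.

\section{Problem formulation}\label{sec:prob}

\subsection{System data}

Consider the plant
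\begin{equation}\label{eq:sys}
x^+=Ax+B\sat(u)+w,\qquad w\T w\le\lambda,
\end{equation}
where $x,w\in\R^n$, $u\in\R^m$ and $\lambda>0$. The map $\sat$ clips the component $u_i$ to $[-\bar u_i,\bar u_i]$, with $\bar u_i>0$. An input is called admissible if $\sat(u)=u$. The state is measured, and the disturbance may take any value in the ball $\sqrt\lambda\,\B$ at each step.

\begin{definition}
A nonempty set $\Omega\subset\R^n$ is controlled invariant at level $\lambda$ if, for every $x\in\Omega$, there is an admissible $u$ such that $Ax+Bu+\sqrt\lambda\,\B\subseteq\Omega$.
\end{definition}

\subsection{Preliminaries on the design conditions}

The model-based conditions of \cite[Th.~1]{ST} ask for $\mu\in(0,1)$, $\varepsilon>1$, a symmetric $W$, a diagonal $S$ and $Y,Z\in\R^{m\times n}$ such that
\begin{gather}
\Phi=\begin{bmatrix}
(1-\mu)W & Y\T+Z\T & WA\T+Y\T B\T\\
\ast & 2S & SB\T\\
\ast&\ast& W-\frac{\lambda\varepsilon}{\mu}I
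\end{bmatrix}\succ0,\label{eq:Phi}\\
\begin{bmatrix}W&Z_{(i)}\T\\ \ast&\bar u_i^2\end{bmatrix}\succ0,\quad i=1,\dots,m.\label{eq:incl}
\end{gather}
Under $u=YW^{-1}x$, the ellipsoid $\mathcal E(W^{-1},1)$ then estimates the basin of attraction and $\mathcal E(W^{-1},\varepsilon)$ estimates the attractor. The next lemma removes the sector variables. It rests on the known fact that the auxiliary gain can itself serve as a controller, see \cite{HuLinChen}.

\begin{lemma}\label{lem:reduce}
Let $W\succ0$, $\mu\in(0,1)$ and $\varepsilon>1$. Conditions \eqref{eq:Phi}--\eqref{eq:incl} hold for some $(S,Y,Z)$ if and only if there is a gain $K$ such that, with $F=A+BK$,
\begin{equation}\label{eq:reduced}
\frac{FWF\T}{1-\mu}+\frac{\lambda\varepsilon}{\mu}I\prec W,\qquad K_{(i)}WK_{(i)}\T<\bar u_i^2\quad\forall i.
\end{equation}
In that case $\mathcal E(W^{-1},1)$ is controlled invariant at level $\lambda\varepsilon$.
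\end{lemma}

\begin{proof}
Given \eqref{eq:reduced}, take $Y=KW$, $Z=-Y$ and $S=\sigma I$. The Schur complement of the first two blocks of $\Phi$ is
$W-\frac{\lambda\varepsilon}{\mu}I-\frac{1}{1-\mu}FWF\T-\frac\sigma2BB\T$,
which is positive definite for small $\sigma>0$. Condition \eqref{eq:incl} is the second part of \eqref{eq:reduced}.

Conversely, restrict $\Phi$ to vectors $(\xi,-S^{-1}(Y+Z)\xi,\zeta)$. This gives
$$\begin{bmatrix}(1-\mu)W&(AW-BZ)\T\\ \ast&W-\frac{\lambda\varepsilon}{\mu}I\end{bmatrix}\succ0,$$
so that \eqref{eq:reduced} holds with $K=-ZW^{-1}$.

Finally, $Kx$ is admissible on $\mathcal E(W^{-1},1)$. By \eqref{eq:reduced} and the Cauchy--Schwarz inequality,
$\|W^{1/2}F\T y\|+\sqrt{\lambda\varepsilon}\|y\|\le\|W^{1/2}y\|$ for all $y$.
This is the required inclusion, written with support functions.
\end{proof}

\subsection{Benchmark and objectives}

\begin{assumption}\label{ass:bench}
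For some $\lambda_0>0$ and $\gamma\ge1$, there is a set $\mathcal R\subseteq\gamma\sqrt{\lambda_0}\,\B$ that is controlled invariant at level $\lambda_0$.
\end{assumption}

Suppose that a causal controller of any kind, started from some initial state, keeps the state in $\gamma\sqrt{\lambda_0}\,\B$ from a fixed time on, for all disturbances of level $\lambda_0$. Then Assumption~\ref{ass:bench} holds, with $\mathcal R$ the set of all states that can be visited from that time on.

\begin{remark}\label{rem:converse}
The converse is classical \cite{Blanchini,Shamma}. Scale to $\lambda_0=1$ and replace $\mathcal R$ by its closed symmetric convex hull, which is still controlled invariant. The set $\mathcal R_0=\{y:\,y+\B\subseteq\mathcal R\}$ lies in $(1-\gamma^{-1})\mathcal R$. If $x\in t\mathcal R$ with $\sqrt\lambda\le t\le1$, a scaled input gives
$$x^+\in t\mathcal R_0+\sqrt\lambda\,\B\subseteq\big(\sqrt\lambda+(1-\gamma^{-1})(t-\sqrt\lambda)\big)\mathcal R .$$
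Hence a nonlinear feedback has an attractor of radius at most $\gamma\sqrt\lambda$ at every level $\lambda\le\lambda_0$.
\end{remark}

With $\gamma\sqrt\lambda$ as the reference, three questions are addressed.
\begin{itemize}
\item[(Q1)] Which radius can \eqref{eq:Phi}--\eqref{eq:incl} always certify, and up to which noise level?
\item[(Q2)] How much can be gained with other linear controllers, or with Lyapunov functions of higher degree?
\item[(Q3)] How rich must the data be for the answer to (Q1) to remain valid without a model?
\end{itemize}

It is convenient to fix the units of the inputs. Let
\begin{equation}\label{eq:Lambda}
\Lambda=\gamma\sqrt{\lambda_0/m}\;\Diag(\bar u_1^{-1},\dots,\bar u_m^{-1}).
\end{equation}
Replacing $(u,\bar u,B,Y,Z,S)$ by $(\Lambda u,\Lambda\bar u,B\Lambda^{-1},\Lambda Y,\Lambda Z,\Lambda S\Lambda)$ transforms \eqref{eq:Phi}--\eqref{eq:incl} by congruence. In the proofs of the upper bounds we may therefore assume that
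\begin{equation}\label{eq:units}
\bar u_i^2=\gamma^2\lambda_0/m,\qquad i=1,\dots,m.
\end{equation}

\section{Model-based bounds on the attractor}\label{sec:model}

\subsection{From an arbitrary controller to a linear gain}

All the upper bounds of the paper follow from the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:bench} and \eqref{eq:units} hold, and set $\mu=2/(3\gamma)$ and $\rho=\sqrt{1-\mu}$. There exist a gain $K$ and a matrix $X\succ I$ such that
\begin{equation}\label{eq:key}
\begin{bmatrix}\rho^{-1}F\\ C\end{bmatrix}X\begin{bmatrix}\rho^{-1}F\\ C\end{bmatrix}\T\prec
\begin{bmatrix}X-I&0\\0&8\gamma^2I\end{bmatrix},
\end{equation}
where $F=A+BK$ and $C=\begin{bsmallmatrix}I\\K\end{bsmallmatrix}$.
\end{lemma}

Inequality \eqref{eq:key} is a bounded real inequality from $w$ to $(x,u)$, with decay rate $\rho$. For a given linear system, it is classical that the peak gain controls the $H_\infty$ norm \cite{BoydDoyle}. In Lemma~\ref{lem:key}, the peak gain is achieved by a controller that may be nonlinear and have memory, whereas the $H_\infty$ bound is achieved by a static linear gain. The constant does not depend on the dimensions.

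\subsection{A guarantee for the design conditions}

The following theorem answers (Q1).

\begin{theorem}\label{th:model}
Under Assumption~\ref{ass:bench}, let $\lambda<\lambda_1:=\lambda_0/(12m\gamma)$. Then \eqref{eq:Phi}--\eqref{eq:incl} have a solution with $\mu=2/(3\gamma)$ and $\varepsilon=\lambda_1/\lambda$ for which
\begin{itemize}
\item the basin estimate $\mathcal E(W^{-1},1)$ contains $\sqrt{\lambda_0/(8m)}\,\B$;
\item the attractor estimate satisfies
$$r\big(\mathcal E(W^{-1},\varepsilon)\big)\le\sqrt{12}\,\gamma^{3/2}\sqrt\lambda .$$
\end{itemize}
\end{theorem}

\begin{proof}
Assume \eqref{eq:units} and take $K,X$ from Lemma~\ref{lem:key}. Set $t=\lambda_0/(8m)$ and $W=tX\succ tI$, and note that $\lambda\varepsilon/\mu=t$. The first diagonal block of \eqref{eq:key} is then the first inequality of \eqref{eq:reduced}. The second diagonal block gives
\begin{equation}\label{eq:CWC}
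CWC\T\prec\frac{\gamma^2\lambda_0}{m}I .
\end{equation}
This implies the remaining inequalities of \eqref{eq:reduced}, so Lemma~\ref{lem:reduce} applies. It also gives $\|W\|/\varepsilon<12\gamma^3\lambda$.
\end{proof}

\begin{remark}
Theorem~\ref{th:model} concerns the feasible set, not the maximizer of the weighted cost used in \cite{ST}. A radius $R$ is imposed by adding the linear constraint $W\preceq R^2\varepsilon I$. The value of $\gamma$ need not be known. Indeed, Assumption~\ref{ass:bench} remains true when $\gamma$ increases, so the grid $\mu\in\{\frac23 2^{-j}\}_{j\ge0}$ yields the guarantee with $2\gamma$ in place of $\gamma$.
\end{remark}

\subsection{The limit of linear controllers}

One may hope to remove the extra factor $\sqrt\gamma$ by a finer analysis of the closed loop. The next theorem shows that this cannot be done uniformly in the order, because the factor is present in the trajectories themselves.

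\begin{theorem}\label{th:linear}
There are absolute constants $c_0>0$ and $\gamma_0$ with the following property. For every $\gamma\ge\gamma_0$, some controllable plant of order $n\le\gamma^2$ satisfies Assumption~\ref{ass:bench} with $\lambda_0=1$, and yet, for every $\lambda\le1/\gamma$ and every linear law
$$u_k=\textstyle\sum_{j\le k}K_{k,j}x_j,$$
the solutions of \eqref{eq:sys} with $x_0=0$ satisfy
$$\sup_{w}\,\sup_{k}\|x_k\|\ge c_0\gamma^{3/2}\sqrt\lambda .$$
\end{theorem}

The proof uses Kashin's theorem \cite{Kashin}, in the form given in \cite[Lecture~4]{Ball}: there is an absolute constant $\kappa\ge1$ such that, for every $M$, some orthogonal matrix $O\in\R^{M\times M}$ satisfies
\begin{equation}\label{eq:kashin}
\|y\|_1+\|Oy\|_1\ge\kappa^{-1}\sqrt M\,\|y\|,\qquad\forall y\in\R^M .
\end{equation}
The expansion \eqref{eq:rep} below is known as a Kashin representation \cite{LV}.

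\begin{proof}
\underline{\textit{The plant.}} Let $\gamma_0=12\kappa$, $M=\lfloor\gamma/(12\kappa)\rfloor$, $m=2M$ and $\bar u_i=\gamma$. Let $b_1,\dots,b_m$ be the columns of $M^{-1/2}[I\ \ O\T]$. By \eqref{eq:kashin}, the support function of $\sum_i[-1,1]b_i$ is at least $\kappa^{-1}\|\cdot\|$. Hence every $y\in\R^M$ has coefficients $a_i(y)$ such that
\begin{equation}\label{eq:rep}
y+\sum_{i=1}^ma_i(y)b_i=0,\qquad|a_i(y)|\le\kappa\|y\|.
\end{equation}
The state consists of $m$ registers $\xi^{1},\dots,\xi^{m}\in\R^M$, indexed modulo $m$, and of a vector $\zeta\in\R^m$. Without noise,
$$(\xi^{i+1})^+=\xi^{i}+b_i\sat(u_i),\qquad\zeta^+=\sat(u).$$
With the disturbance $w=(w',w'')$, this reads
$$\xi^+=\Pi\xi+B_0\sat(u)+w',\qquad\zeta^+=\sat(u)+w'',$$
where $\Pi$ is orthogonal and every column of $B_0$ has norm $M^{-1/2}$. The order is $mM+m\le\gamma^2$.

\underline{\textit{A nonlinear controller.}} Let $\lambda=1$ and $x_0=0$, and divide time into periods of $m$ steps. At the start of a period, record the contents $y^{j}=\xi^{j}$. At step $l=0,\dots,m-1$ of the period, apply $u_i=a_i(y^{i-l})$. Suppose that $\|y\|\le m$. Then $\|u\|\le\kappa\|y\|\le\kappa m$, so the input is admissible. After $l$ steps, register $j+l$ contains
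$$y^{j}+\sum_{i=j}^{j+l-1}a_i(y^{j})b_i$$
plus a noise term, and the noise terms of all the registers have total norm at most $l$. For $l=m$ the displayed vector vanishes by \eqref{eq:rep}. Thus $\|y\|\le m$ at the start of every period, by induction.

The matrix $[b_1\cdots b_m]$ has norm $\sqrt{2/M}$, so the partial sum above has norm at most $2\kappa\|y^{j}\|$. At all times, therefore, $\|\xi\|\le(2+2\kappa)m$ and $\|\zeta\|\le\kappa m+1$. It follows that $\|x\|\le6\kappa m\le\gamma$, which proves Assumption~\ref{ass:bench}. The same construction shows that $(\Pi,B_0)$ is controllable. So is the whole plant, since $\zeta$ is fully actuated and $0$ is not an eigenvalue of $\Pi$.

\underline{\textit{Linear controllers.}} Let $R$ be the supremum in the statement, and assume it is finite. If an input saturates at some time for some disturbance, choosing $w=0$ at that time gives $R\ge\|\zeta^+\|\ge\gamma\ge\gamma^{3/2}\sqrt\lambda$.

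Otherwise the loop is linear. With $w''=0$, write
$$\xi_k=\sum_{j<k}E_{k,j}w'_j,\qquad\zeta_{k+1}=u_k=\sum_{j<k}G_{k,j}w'_j .$$
Maximizing a single coordinate over the disturbances gives, for all $k$ and $i$,
\begin{equation}\label{eq:rows}
\sum_{j<k}\|(E_{k,j})_{(i)}\|\le\frac R{\sqrt\lambda},\qquad
\sum_{j<k}\|(G_{k,j})_{(i)}\|\le\frac R{\sqrt\lambda}.
\end{equation}
The dynamics imply that, for $j<k$,
$$I_{mM}=\Pi^{j+1-k}E_{k,j}-\sum_{j<l<k}\Pi^{j-l}B_0G_{l,j}.$$
The columns of $\Pi^{j+1-k}$ and of $\Pi^{j-l}B_0$ have norms $1$ and $M^{-1/2}$, respectively. Taking traces yields
$$mM\le\sum_i\|(E_{k,j})_{(i)}\|+\frac1{\sqrt M}\sum_{j<l<k}\sum_i\|(G_{l,j})_{(i)}\| .$$
Sum over $j=0,\dots,k-1$ and use \eqref{eq:rows} to obtain
$$k\,mM\le\big(mM+k\,mM^{-1/2}\big)R/\sqrt\lambda .$$
Letting $k\to\infty$ gives $R\ge M^{3/2}\sqrt\lambda$. Since $M\ge\gamma/(24\kappa)$, the theorem holds with $c_0=(24\kappa)^{-3/2}$.
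\end{proof}

\begin{remark}
An invariant attractor estimate that contains the origin also contains all these trajectories. Moreover, the range $\lambda\le1/\gamma$ includes that of Theorem~\ref{th:model}. In the worst case over plants with a given $\gamma$, the conditions of \cite{ST} are thus optimal among all linear designs, up to an absolute constant. In the present Euclidean setting, the advantage of nonlinear feedback exhibited in \cite{Stoorvogel} has worst-case order exactly $\sqrt\gamma$.
\end{remark}

\subsection{The limit of homogeneous Lyapunov functions}

When the order is fixed, the linear gain is no longer the obstacle, and a better Lyapunov function does help. We consider positive definite homogeneous polynomials. As in \cite{ST}, their level sets give homothetic estimates of the basin and of the attractor.

\begin{theorem}\label{th:polyup}
Under Assumption~\ref{ass:bench}, let $d\ge2$ be even and set
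$$c_n=15^n(6n)^{3/2},\qquad\bar\lambda=\frac{\lambda_0}{c_n^2\,m\,\gamma^{2/d}}.$$
There exist a gain $K$, a scalar $\theta\in(0,1)$ and a convex, positive definite, homogeneous polynomial $V$ of degree $d$ such that
\begin{itemize}
\item whenever $V(x)\le1$, the input $u=Kx$ is admissible and
$$V(x^+)\le(1-\theta)V(x)+\theta\,(w\T w/\bar\lambda)^{d/2};$$
\item for every $\lambda\le\bar\lambda$, the resulting attractor estimate $\{V\le(\lambda/\bar\lambda)^{d/2}\}$ has radius at most $c_n\gamma^{1+1/d}\sqrt\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume \eqref{eq:units} and take $K,X$ from Lemma~\ref{lem:key}. We first bound the impulse response, in the manner of Boyd and Doyle \cite{BoydDoyle}. Define
$$\tilde F=\rho^{-1}X^{-\frac12}FX^{\frac12},\quad\tilde B=X^{-\frac12},\quad\tilde C=\frac{CX^{\frac12}}{\sqrt8\,\gamma}.$$
By \eqref{eq:key}, the matrix $\begin{bsmallmatrix}\tilde F&\tilde B\\ \tilde C&0\end{bsmallmatrix}$ has norm less than one. Telescoping gives $\sum_k\|\tilde F^k\tilde B\|_F^2\le n$ and $\sum_k\|\tilde C\tilde F^k\|_F^2\le n$. Split $\tilde F^k=\tilde F^{\lfloor k/2\rfloor}\tilde F^{\lceil k/2\rceil}$ and apply the Cauchy--Schwarz inequality to the even and to the odd indices. This yields $\sum_k\|\tilde C\tilde F^k\tilde B\|\le2n$, and hence
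\begin{equation}\label{eq:Gamma}
\sum_{k\ge0}\|CF^k\|\le\Gamma:=6n\gamma .
\end{equation}
Let $a_1,\dots,a_n$ be the eigenvalues of $F$ and $\delta_j=1-|a_j|$. Since $\|CF^k\|\ge|a_j|^k$, we have $1/\Gamma\le\delta_j\le1$.

Next, introduce the rescaled Takenaka--Malmquist functions \cite{Heuberger}
$$\varphi_j(z)=\frac{1-|a_j|^2}{1-\bar a_jz}\,\beta_j(z),\qquad\beta_j(z)=\prod_{i<j}\frac{z-a_i}{1-\bar a_iz}.$$
Here $\beta_1=1$, and $\beta_{n+1}(F)=0$ by the Cayley--Hamilton theorem. Direct computation gives
\begin{equation}\label{eq:TM}
\beta_j=\varphi_j-\bar a_j\beta_{j+1},\quad z\varphi_j=a_j\varphi_j+(1-|a_j|^2)\beta_{j+1}.
\end{equation}
The Taylor coefficients of each factor of $\beta_j$ have $\ell_1$ norm $1+2|a_i|\le3$. Each Taylor coefficient of $\varphi_j$ therefore has modulus at most $2\cdot3^{j-1}\delta_j$, and \eqref{eq:Gamma} implies
\begin{equation}\label{eq:phinorm}
\|C\varphi_j(F)\|\le2\cdot3^{j-1}\delta_j\Gamma .
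\end{equation}

Define the seminorms $\nu_j(x)=5^j\|C\varphi_j(F)x\|$ and set
$$V_0(x)=\sum_{j=1}^n\nu_j(x)^d/\delta_j .$$
Each $\nu_j^2$ is a real quadratic form, so $V_0$ is a convex homogeneous polynomial of degree $d$. The first identity in \eqref{eq:TM} gives $\|C\beta_j(F)x\|\le\sum_{i\ge j}5^{-i}\nu_i(x)$. Writing $\nu=(\nu_j(x))_j$, we deduce
\begin{equation}\label{eq:Vbounds}
\|Cx\|\le\tfrac14\|\nu\|_d,\qquad\|\nu\|_d^d\le V_0(x)\le\Gamma\|\nu\|_d^d .
\end{equation}
In particular, $V_0$ is positive definite. The second identity in \eqref{eq:TM}, together with \eqref{eq:phinorm}, gives
\begin{gather*}
\nu_j(Fx+w)\le(1-\delta_j)\nu_j(x)+\delta_jg_j,\\
g_j=2\sum_{i>j}5^{j-i}\nu_i(x)+\tfrac23\,15^j\,\Gamma\|w\| .
\end{gather*}
With $L=2\cdot15^n\Gamma$, the triangle inequality yields $\|g\|_d\le\frac12(\|\nu\|_d+L\|w\|)$. By convexity of $t\mapsto t^d$,
\begin{align*}
V_0(Fx+w)&\le V_0(x)-\|\nu\|_d^d+\|g\|_d^d\\
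&\le V_0(x)-\tfrac12\|\nu\|_d^d+\tfrac12(L\|w\|)^d\\
&\le(1-\theta)V_0(x)+\theta\,\Gamma(L\|w\|)^d,
\end{align*}
where $\theta=1/(2\Gamma)$. Finally, let $V=V_0/(\Gamma L^d\bar\lambda^{d/2})$. On the set $\{V\le(\lambda/\bar\lambda)^{d/2}\}$, inequality \eqref{eq:Vbounds} gives
$$\|Cx\|\le\tfrac14\Gamma^{1/d}L\sqrt\lambda\le c_n\gamma^{1+1/d}\sqrt\lambda .$$
This bounds the radius. For $\lambda=\bar\lambda$ the right-hand side equals $\bar u_i$, so $Kx$ is admissible on $\{V\le1\}$.
\end{proof}

\begin{remark}
By \eqref{eq:Gamma}, the trajectories issued from the origin satisfy $\|x_k\|\le6n\gamma\sqrt\lambda$ when $\lambda\le\lambda_0/(36n^2m)$. The order must therefore grow with $\gamma$ in Theorem~\ref{th:linear}. In turn, Theorem~\ref{th:linear} shows that $c_n$ cannot be replaced by an absolute constant when $d\ge4$.
\end{remark}

Both powers of $\gamma$ in Theorem~\ref{th:polyup}, and both in Theorem~\ref{th:model}, are optimal. To see this, let $\gamma\ge6$ and $N=\gamma/2$, and consider
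\begin{equation}\label{eq:ex}
A=\begin{bmatrix}0&N&0\\0&2&0\\0&\frac1N&1-\frac1N\end{bmatrix},\quad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad\bar u_1=2 .
\end{equation}
No left eigenvector of $A$ is orthogonal to $B$, so this plant is controllable. It combines a fast and a slow mode, which is the source of conservatism identified in \cite{Abedor,Venkatesh}. In the next proof, subscripts of $x$ and $y$ denote coordinates.

\begin{theorem}\label{th:polylow}
Plant \eqref{eq:ex} satisfies Assumption~\ref{ass:bench} with $\lambda_0=1$, by means of a static linear gain. Let $V$ be a positive definite homogeneous polynomial of even degree $d\ge2$. If $\Omega=\{V\le1\}$ is controlled invariant at level $\lambda$, then
\begin{equation}\label{eq:low}
r(\Omega)\ge\gamma^{1+1/d}\sqrt{\lambda/32},\qquad\lambda\le32\,\gamma^{-2/d}.
\end{equation}
In particular, every solution of \eqref{eq:Phi}--\eqref{eq:incl} satisfies
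\begin{equation}\label{eq:lowLMI}
r\big(\mathcal E(W^{-1},\varepsilon)\big)\ge\gamma^{3/2}\sqrt{\lambda/32},\qquad\lambda\varepsilon\le32/\gamma .
\end{equation}
\end{theorem}

\begin{proof}
At level $1$, the admissible input $u=-2x_2$ leaves invariant the box $|x_1|\le N+1$, $|x_2|\le1$, $|x_3|\le N+1$. Its squared radius is $2(N+1)^2+1\le\gamma^2$, since $N\ge3$. This proves the first claim.

The set $\Omega$ is compact and symmetric. Let $t=\max_\Omega x_2$ and $s=\max_\Omega x_3$. We show that
\begin{equation}\label{eq:t}
t\ge\gamma^{1/d}\sqrt{\lambda/8}.
\end{equation}
Take $x\in\Omega$ with $x_3=s$, and let $y=Ax+Bu$ satisfy $y+\sqrt\lambda\,\B\subseteq\Omega$. Then
$$s-(s+t)/N\le y_3\le s-\sqrt\lambda .$$
If $t\ge s$, this gives $t\ge\gamma\sqrt\lambda/4$, which implies \eqref{eq:t} because $\gamma\ge6$.

If $t<s$, then $y_3\ge(1-2/N)s$. By homogeneity, $V(x)\ge(x_3/s)^d$ on $\R^3$. Hence the polynomial $f(\tau)=V(y+\tau\sqrt\lambda\,e_2)$ satisfies
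$$1-2d/N\le(1-2/N)^d\le f(\tau)\le1,\qquad|\tau|\le1 .$$
Chebyshev's extremal theorem states that a polynomial of degree $d$ bounded in modulus by $\alpha$ on $[-1,1]$ has leading coefficient at most $2^{d-1}\alpha$. Applied to $f-1+d/N$, it gives
$$V(\sqrt\lambda\,e_2)\le2^{d-1}d/N=2^dd/\gamma .$$
Thus $\Omega$ contains the point $\frac12(\gamma/d)^{1/d}\sqrt\lambda\,e_2$. Since $d^{1/d}\le\sqrt2$ for even $d$, \eqref{eq:t} follows.

Now take $x\in\Omega$ with $x_2=t$. For some admissible input, its undisturbed successor $y$ lies in $\Omega$, with $y_1=Nt$ and $y_2\ge2t-2$. Therefore $r(\Omega)\ge Nt$ and $t\le2$. Together with \eqref{eq:t}, this proves \eqref{eq:low}. To obtain \eqref{eq:lowLMI}, apply \eqref{eq:low} with $d=2$ to $\mathcal E(W^{-1},1)$, which is controlled invariant at level $\lambda\varepsilon$ by Lemma~\ref{lem:reduce}.
\end{proof}

\begin{remark}
The proof is unaffected by appending states $x_i^+=w_i$, $i>3$, which add at most $1$ to the squared radius of the benchmark set. The worst-case exponent is thus exactly $1+1/d$ for every $n\ge3$. At fixed order, a degree proportional to $\log\gamma$ is necessary in the worst case, and sufficient, to come within a constant factor of the benchmark.
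\end{remark}

\section{Data-driven bounds on the attractor}\label{sec:data}

\subsection{Data collections and assumption}

The matrices $A$ and $B$ are now unknown. As in \cite{ST}, the columns of $\mathcal X$, $\mathcal U$ and $\mathcal X^+$ contain $p$ states, saturated inputs and successor states, related by
$$\mathcal X^+=A\mathcal X+B\,\mathcal U+\omega .$$

\begin{assumption}\label{ass:data}
The unknown matrix $\omega$ satisfies $\omega\omega\T\preceq p\lambda\Delta_\omega$ for a known $\Delta_\omega\succ0$.
\end{assumption}

With $\mathcal H=\begin{bsmallmatrix}\mathcal X\\ \mathcal U\end{bsmallmatrix}$, the data-driven conditions of \cite[Th.~2]{ST} keep \eqref{eq:incl} and replace \eqref{eq:Phi} by the existence of $\eta>0$ such that
\begin{equation}\label{eq:Psi}
\Psi=\begin{bmatrix}
(1-\mu)W&Y\T+Z\T&0&[W\ \ Y\T]\\
\ast&2S&0&[\,0\ \ S\,]\\
\ast&\ast&\Psi_3&-\eta\mathcal X^+\mathcal H\T\\
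\ast&\ast&\ast&\eta\mathcal H\mathcal H\T
\end{bmatrix}\succ0,
\end{equation}
where $\Psi_3=W-\frac{\lambda\varepsilon}{\mu}I+\eta\mathcal X^+(\mathcal X^+)\T-\eta p\lambda\Delta_\omega$.

\subsection{A guarantee for the data-driven conditions}

The following theorem answers (Q3). The benchmark controller is allowed to know the true plant.

\begin{theorem}\label{th:data}
Let Assumption~\ref{ass:bench} hold for the true plant, let Assumption~\ref{ass:data} hold, and let $\lambda<\lambda_2:=\lambda_0/(16m\gamma)$. With $\Lambda$ given by \eqref{eq:Lambda}, assume that
\begin{equation}\label{eq:PE}
\frac1p\begin{bmatrix}\mathcal X\\ \Lambda\mathcal U\end{bmatrix}\begin{bmatrix}\mathcal X\\ \Lambda\mathcal U\end{bmatrix}\T\succeq400\,\gamma^2\lambda\|\Delta_\omega\|\,I .
\end{equation}
Then \eqref{eq:incl} and \eqref{eq:Psi} have a solution with $\mu=2/(3\gamma)$ and $\varepsilon=\lambda_2/\lambda$ for which
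\begin{itemize}
\item the basin estimate $\mathcal E(W^{-1},1)$ contains $\sqrt{\lambda_0/(8m)}\,\B$;
\item the attractor estimate satisfies
$$r\big(\mathcal E(W^{-1},\varepsilon)\big)\le4\gamma^{3/2}\sqrt\lambda .$$
\end{itemize}
\end{theorem}

\begin{proof}
The change of units, with $\mathcal U$ replaced by $\Lambda\mathcal U$, also transforms $\Psi$ by congruence. We may thus assume \eqref{eq:units}, that is, $\Lambda=I$. Take $K$, $t=\lambda_0/(8m)$ and $W=tX$ as in the proof of Theorem~\ref{th:model}. Let $\tau=p\lambda\|\Delta_\omega\|$ and
$$Y=KW,\quad Z=-Y,\quad S=\sigma I,\quad\eta=t/(8\tau).$$
Condition \eqref{eq:incl} and the two estimates follow from $W\succ tI$ and \eqref{eq:CWC}. It remains to prove that $\Psi\succ0$.

As $\sigma\to0^+$, the Schur complement of the first two blocks of $\Psi$ tends to the matrix of the quadratic form $q_1+q_2$ in $(s,z)\in\R^n\times\R^{n+m}$, where
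\begin{align*}
q_1&=s\T\big(W-\tfrac{\lambda\varepsilon}{\mu}I\big)s-\rho^{-2}z\T CWC\T z,\\
q_2&=\eta\|(\mathcal X^+)\T s-\mathcal H\T z\|^2-\eta p\lambda\,s\T\Delta_\omega s .
\end{align*}
It suffices to show that $q_1+q_2$ is positive definite. Write $z=[A\ B]\T s+v$, so that $C\T z=F\T s+C\T v$. Evaluate \eqref{eq:key} at $(s,v/\rho)\ne0$, and use $\lambda\varepsilon/\mu=3t/4$ and $\rho^{-2}\le3$. This gives
$$q_1>t\big(\tfrac14\|s\|^2-24\gamma^2\|v\|^2\big).$$
Moreover, $(\mathcal X^+)\T s-\mathcal H\T z=\omega\T s-\mathcal H\T v$, and the squared norm of this vector is at least $\frac12\|\mathcal H\T v\|^2-\|\omega\T s\|^2$. Assumption~\ref{ass:data} and \eqref{eq:PE} then yield
\begin{align*}
q_2&\ge\eta\tau\big(200\gamma^2\|v\|^2-2\|s\|^2\big)\\
&=t\big(25\gamma^2\|v\|^2-\tfrac14\|s\|^2\big).
\end{align*}
Adding the two inequalities completes the proof.
\end{proof}

\begin{remark}
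No data set lowers the exponent. Restricting $\Psi$ to $z=[A\ B]\T s$ and using Assumption~\ref{ass:data} shows that \eqref{eq:Psi} implies \eqref{eq:Phi}. Hence \eqref{eq:lowLMI} holds for every data-driven solution on plant \eqref{eq:ex}.
\end{remark}

\begin{remark}
For $\Delta_\omega=I$, condition \eqref{eq:PE} asks for a root mean square excitation of $20$ times the benchmark radius $\gamma\sqrt\lambda$ in every direction. No design method can replace $20$ by $1/4$. Indeed, take plant \eqref{eq:ex}, for which $\Lambda=N$, with $\lambda\le1$. Use the four undisturbed samples $(x,u)=(N\sqrt\lambda\,e_i,0)$, $i=1,2,3$, and $(x,u)=(0,\sqrt\lambda)$. The left-hand side of \eqref{eq:PE} equals $\gamma^2\lambda I/16$. The same data are produced, with disturbances of norm at most $\sqrt\lambda$, by the plant whose third equation is $x_3^+=x_3+w_3$. No controller keeps that plant bounded.
\end{remark}

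\section{Numerical application}\label{sec:num}

\subsection{The planar example}

The example of \cite{ST} has $A=\begin{bsmallmatrix}0.8&0.5\\-0.4&1.2\end{bsmallmatrix}$ and $B=\begin{bsmallmatrix}0\\1\end{bsmallmatrix}$. For $\lambda=0.05$, the solution reported there is $W=\begin{bsmallmatrix}78.67&-14.16\\-14.16&27.09\end{bsmallmatrix}$ and $\varepsilon=79.54$. Its attractor estimate has radius about $4.55\sqrt\lambda$.

Every controlled invariant set contains a ball of radius $\sqrt\lambda$, and the input does not enter the first equation. The first coordinates of the successors of this ball therefore fill an interval of half-length $(1+\sqrt{0.89})\sqrt\lambda>1.94\sqrt\lambda$. On this plant, no controlled invariant set improves the reported radius by a factor of $2.4$.

\subsection{The example of order three}

Table~\ref{tab} evaluates the bounds of Theorems~\ref{th:model} and~\ref{th:polylow} on plant \eqref{eq:ex}. The gain $u=-2x_2$ tolerates $\lambda=1$ for every $\gamma$. For $\gamma=10^4$, the conditions of \cite{ST} are infeasible as soon as $\lambda\ge0.0032$. When they are feasible, their radius is more than $17$ times the one achieved by that gain.

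\begin{table}[h]
\centering
\caption{Proved bounds on the radius divided by $\sqrt\lambda$ for plant \eqref{eq:ex}, with $\lambda<1/(12\gamma)$.}\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
$\gamma$&$10^2$&$10^4$&$10^6$\\
\midrule
Invariant box, at most&$10^2$&$10^4$&$10^6$\\
Any quartic form, at least&$55$&$1.76\cdot10^4$&$5.5\cdot10^6$\\
Any quadratic form, at least&$176$&$1.76\cdot10^5$&$1.76\cdot10^8$\\
Best LMI solution, at most&$3465$&$3.47\cdot10^6$&$3.47\cdot10^9$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclu}

For disturbances ranging over a Euclidean ball and below an explicit noise level, the conditions of \cite{ST} certify an attractor of order $\gamma^{3/2}$ whenever some controller achieves $\gamma$. This holds from a model and from sufficiently exciting data. Uniformly in the order of the plant, a smaller exponent requires a controller that is not a saturated linear one. At a fixed order $n\ge3$, homogeneous Lyapunov functions of even degree $d$ give exactly the exponent $1+1/d$.

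The best constants and the true growth of $c_n$ remain open. So do the corresponding laws for non-homogeneous Lyapunov functions and for output feedback, and a data-driven computation of the functions of Theorem~\ref{th:polyup}.

\section*{Appendix: Proof of Lemma \ref{lem:key}}

The proof combines a theorem of alternatives for LMIs, as in \cite{BV}, with the comparison of Gaussian moments that underlies the little Grothendieck inequality \cite{Pisier}. A dual certificate of infeasibility is read as the covariance of a Gaussian vector, which is then used to measure the width of the invariant set.

\begin{proof}
Let $\Theta=[A\ \ B]$ and $J=[I\ \ 0]$. Consider the pairs $(x,u)$ with $x\in\mathcal R$, $u$ admissible and $Ax+Bu+\sqrt{\lambda_0}\,\B\subseteq\mathcal R$. Let $\mathcal Z$ be the set of these pairs, divided by $\sqrt{\lambda_0}$. It is nonempty and, by Assumption~\ref{ass:bench} and \eqref{eq:units},
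\begin{equation}\label{eq:Z}
\Theta\mathcal Z+\B\subseteq J\mathcal Z\subseteq\gamma\B,\qquad\mathcal Z\subseteq\sqrt2\,\gamma\B .
\end{equation}
For $\Sigma\succeq0$ of size $n+m$, define on $\R^n\times\R^{n+m}$ the quadratic form
\begin{align*}
q_\Sigma(s,v)={}&s\T J\Sigma J\T s-\|s\|^2+8\gamma^2\|v\|^2\\
&-(\rho^{-1}\Theta\T s+v)\T\Sigma\,(\rho^{-1}\Theta\T s+v).
\end{align*}

\underline{\textit{Step 1: it suffices to make $q_\Sigma$ positive definite.}}
Suppose that it is, and let $X=J\Sigma J\T$. Taking $v=0$ shows that $X\succ I$. Let $K=[0\ \ I]\Sigma J\T X^{-1}$. A Schur complement gives $CXC\T\preceq\Sigma$. The form therefore remains positive definite when $\Sigma$ is replaced by $CXC\T$ in its last term. Since $\Theta C=F$, this is \eqref{eq:key}.

\underline{\textit{Step 2: the alternative.}}
Suppose that no $q_\Sigma$ is positive definite. The matrices of these forms make up a convex set that misses the open cone of positive definite matrices. By separation, there is a nonzero $\Xi\succeq0$ whose inner product with each of them is nonpositive. Let $(s,v)$ be a centered Gaussian vector with covariance $\Xi$. Then $\E\,q_\Sigma(s,v)\le0$ for every $\Sigma\succeq0$. Taking $\Sigma=0$ gives
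\begin{equation}\label{eq:alt1}
8\gamma^2\,\E\|v\|^2\le\E\|s\|^2 .
\end{equation}
Taking arbitrarily large matrices $\Sigma$ of rank one gives
\begin{equation}\label{eq:alt2}
\Cov(J\T s)\preceq\Cov(\rho^{-1}\Theta\T s+v).
\end{equation}

\underline{\textit{Step 3: comparison of widths.}}
By \eqref{eq:alt2}, the Gaussian vector $\rho^{-1}\Theta\T s+v$ has the same law as the sum of $J\T s$ and an independent centered Gaussian vector. Since $h_{\mathcal Z}$ is convex, Jensen's inequality gives
$$\E\,h_{\mathcal Z}(J\T s)\le\E\,h_{\mathcal Z}(\rho^{-1}\Theta\T s+v).$$
On the other hand, \eqref{eq:Z} implies the pointwise bounds
\begin{gather*}
h_{\Theta\mathcal Z}(s)+\|s\|\le h_{\mathcal Z}(J\T s)\le\gamma\|s\|,\\
h_{\mathcal Z}(\rho^{-1}\Theta\T s+v)\le\rho^{-1}h_{\Theta\mathcal Z}(s)+\sqrt2\,\gamma\|v\| .
\end{gather*}
Combining these inequalities, we obtain
\begin{align*}
\E\|s\|&\le(\rho^{-1}-1)\,\E\,h_{\Theta\mathcal Z}(s)+\sqrt2\,\gamma\,\E\|v\|\\
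&\le(\rho^{-1}-1)(\gamma-1)\,\E\|s\|+\sqrt2\,\gamma\,\E\|v\| .
\end{align*}
Now $\rho^{-1}-1\le\frac{\mu}{2(1-\mu)}=\frac1{3\gamma-2}$, so $(\rho^{-1}-1)(\gamma-1)\le\frac13$. It follows that $(\E\|s\|)^2\le\frac92\gamma^2\,\E\|v\|^2$.

Finally, Jensen's inequality applied to the vector $(|s_1|,\dots,|s_n|)$ gives
$$(\E\|s\|)^2\ge\sum_i(\E|s_i|)^2=\frac2\pi\,\E\|s\|^2 .$$
Hence $\E\|s\|^2\le\frac{9\pi}4\gamma^2\,\E\|v\|^2$. Since $9\pi/4<8$, this is compatible with \eqref{eq:alt1} only if $v=0$ and $s=0$ almost surely, which contradicts $\Xi\ne0$.
\end{proof}

\end{document}
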